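# Sharp Signal Rank Conditions for Nonlinear Measurement Error Models with One Classical Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu (2025) proposes a continuous analogue of Kruskal's condition for $L$ independent latent factors: the signal ranks of three conditionally independent measurements should sum to at least $2L+2$. This paper finds the exact threshold in the leading case of his normalization. One measurement is the factor vector plus an independent mean-zero error whose unknown characteristic function does not vanish, and the other two are nonparametric. Suppose the factors have bounded densities and $E\exp(b|X_l^*|^\gamma)<\infty$ for some $b>0$. The smallest sum of signal ranks that guarantees identification is $L+1$ if $\gamma>2$, and $2L+1$ if $1<\gamma\le2$. If $\gamma\le1$, even the maximal sum $3L$ does not suffice. The last result is proved by convex integration. In the scalar case, arbitrarily close to any model lies a smooth model with three injective measurements and exponential tails that generates exactly the same data as another such model, in which the classical measurement is almost free of error.

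## 1 Introduction

Empirical researchers often trust the error structure of only one of their measurements. A test score may be modeled as skill plus independent noise, while teacher ratings and later outcomes depend on skill in unknown ways. The distribution of the noise is also unknown. The question is how informative the other two measurements must be for the data to separate skill from noise.

For discrete latent variables, Kruskal's (1977) theorem gives an answer in terms of ranks. Hu (2025) defines a signal rank for integral operators and carries Kruskal's bound $2L+2$ over to nonlinear models with $L$ independent continuous factors. His Theorem 2 also requires the third measurement to have full signal rank and to satisfy a high-level normalization. The primitive condition he offers for that normalization is a classical error with nonvanishing characteristic functions.

This paper takes the third measurement to be classical, so that its signal rank is $L$, and determines how far the bound can be moved. The answer depends on a feature that Kruskal's condition does not involve, namely the tails of the factors. For factors with bounded densities and $E\exp(b|X^*_l|^\gamma)<\infty$, it is as follows.

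| Tail exponent | Typical factor | Smallest sum of signal ranks that guarantees identification |
|---|---|---|
| $\gamma>2$ | bounded | $L+1$ |
| $1<\gamma\le2$ | normal | $2L+1$ |
| $0<\gamma\le1$ | logistic | none |

The main contribution is the last row. We construct two observationally equivalent models with infinitely differentiable densities, three injective measurements, and classical errors of very different variances. The characteristic functions of the factors and of the errors have no real zeros. Hu's theorem, with invertibility read as injectivity, therefore needs a further hypothesis. The first two rows supply one, and show that under it the rank condition can be weakened.

Several earlier results are close to these. Kotlarski (1967) uses two classical measurements, and Schennach (2004) allows one of the two errors to be only mean independent. Hu and Schennach (2008) study nonclassical measurements under injectivity. Gassiat, Le Corff and Lehéricy (2022) identify an additive model with unknown noise when the signal has two suitably dependent components and lighter-than-normal tails. Our first row adapts their use of Hadamard's factorization. The second row needs an additional argument, because that factorization leaves a polynomial undetermined. Its lower bound combines the normal ambiguity of Reiersøl (1950) with Vandermonde matrices, which Derksen (2013) used to show that Kruskal's inequality is sharp. For the third row we borrow the oscillatory corrections of Nash (1954), now called convex integration; see also De Lellis and Székelyhidi (2013). The new step is to build the two error distributions along with the oscillations, so that the two models take turns hiding their corrections from the data.

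The results have three limitations. The classical measurement has known loadings. The thresholds concern whole classes of models, so we do not claim that every model below a threshold is unidentified. Tail classes strictly between $\gamma=1$ and all $\gamma>1$, such as $e^{-|x|\log|x|}$, are not settled.

Section 2 describes the model. Section 3 treats light tails. Section 4 treats exponential tails and states the thresholds. Section 5 summarizes, and the Appendix contains the proofs.

## 2 A 3-measurement model and signal rank

A *structure* is a joint distribution of a latent vector $X^*\in\mathbb R^L$ and measurements $X^i\in\mathbb R^{K_i}$, $i=1,2,3$. Two structures are *observationally equivalent* if they give $(X^1,X^2,X^3)$ the same distribution. Characteristic functions are denoted by $\phi$.

**Assumption 1.** The structure has a continuous density, and:

1. $X^1,X^2,X^3$ are independent given $X^*$.
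2. $X_1^*,\dots,X_L^*$ are independent, with bounded densities $p_1,\dots,p_L$.
3. $X^3=X^*+\varepsilon$, where $\varepsilon$ is independent of $(X^1,X^2,X^*)$, $E\varepsilon=0$, and $\phi_\varepsilon\ne0$ on $\mathbb R^L$.

**Assumption 2.** For a given $\gamma>0$, there is $b>0$ such that $E\exp(b|X_l^*|^\gamma)<\infty$ for all $l$.

For $\gamma\ge1$, Jensen's inequality shows that Assumption 2 follows from the same condition on the observed $X^3$.

The operator $L_{W|Z}$ sends a function $f$ to the signed measure $\int P(W\in\cdot\mid Z=z)f(z)\,dz$. We call it *injective* if it annihilates no nonzero $f\in L^1\cap L^2$ that vanishes wherever the density of $Z$ does. The positive results need only this weak property. The operators in our counterexamples are one-to-one on all of $L^1$, the space on which such an operator is always defined.

**Definition 1 (Hu, 2025).** The *signal rank* of a measurement $X\in\mathbb R^K$ is the largest $k$ with the following property. For each ordering of the factors, some continuous one-to-one $Q:\mathbb R^K\to\mathbb R^K$ yields $W=Q(X)$ such that, for every $j\le k$:

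1. the distribution of $W_j$ given $X^*$ depends on $X_j^*$ and on no other member of $X_1^*,\dots,X_k^*$;
2. $L_{W_{1:j}|X^*_{1:j}}$ is injective.

Hu writes "invertible" in the second condition. Injectivity is the reading under which his linear models are covered, since convolution with a density has no bounded inverse on $L^2$.

Under Assumption 1.3 the signal rank of $X^3$ is $k_3=L$. For $0\le k_1,k_2\le L$, let $\mathcal M_\gamma(k_1,k_2)$ be the class of structures that satisfy Assumptions 1 and 2 and in which $X^1$ and $X^2$ have signal ranks at least $k_1$ and $k_2$. The class is *identified* if any two observationally equivalent members are equal.

In every counterexample below, the two structures have different values of $\operatorname{Var}(X^3\mid X^*)$. They therefore remain different after any one-to-one relabeling of the latent vector.

## 3 Identification with light tails

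Consider two observationally equivalent structures, and mark the second with a tilde. For every bounded $u=u(X^1,X^2)$, Assumption 1.3 gives

$$\tilde E[u\,e^{it^TX^*}]=c(t)\,E[u\,e^{it^TX^*}],\qquad c=\phi_\varepsilon/\tilde\phi_\varepsilon. \tag{1}$$

The structures are equal exactly when $c\equiv1$.

When $\gamma>1$, the characteristic functions of the factors are entire. One measurement of signal rank one forces their complex zeros to agree across the two structures. Then $\log c$ is a polynomial of degree at most $\gamma/(\gamma-1)$. For $\gamma>2$ this leaves only a translation, which $E\varepsilon=0$ excludes.

For $1<\gamma\le2$ we use both nonclassical measurements. If $k_1+k_2\ge L+1$, each factor has two scalar measurements that are independent given that factor alone. Along each axis, either $c$ or $1/c$ is bounded, and this permits a limiting argument that removes the polynomial.

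**Theorem 1.** The class $\mathcal M_\gamma(k_1,k_2)$ is identified in each of the following cases:

1. $\gamma>2$ and $k_1+k_2\ge1$;
2. $\gamma>1$ and $k_1+k_2\ge L+1$.

**Proof:** Appendix 6.1.

### 3.1 An illustration: neither bound can be lowered

Suppose $k_1+k_2\le L$. Let $V_i$ be the $k_i\times L$ matrix with entries $l^r$, for $0\le r<k_i$ and $1\le l\le L$. Let $\Delta$ be diagonal with entries $(-1)^l\binom{L-1}{l-1}$. A finite difference of order $L-1$ annihilates polynomials of degree at most $L-2$, so $V_1\Delta V_2^T=0$.

For small $s$, put $\Lambda=I+s\Delta$ and

$$X^i=V_i\Lambda X^*+\varepsilon^i\quad(i=1,2),\qquad X^3=X^*+\varepsilon.$$

Here $X^*,\varepsilon^1,\varepsilon^2,\varepsilon$ are independent centered normal vectors with

$$\operatorname{Var}X^*=\Lambda^{-1},\qquad \operatorname{Var}\varepsilon^i=I-sV_i\Delta V_i^T,\qquad \operatorname{Var}\varepsilon=2I-\Lambda^{-1}.$$

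If $k_i=0$, let $X^i$ be independent standard normal noise instead. The observed covariances are

$$\operatorname{Var}X^i=V_iV_i^T+I,\quad \operatorname{Var}X^3=2I,\quad \operatorname{Cov}(X^i,X^3)=V_i,\quad \operatorname{Cov}(X^1,X^2)=V_1V_2^T.$$

None of them depends on $s$, although $\operatorname{Var}\varepsilon$ does.

Any $k_i$ columns of $V_i\Lambda$ form an invertible matrix. With its inverse as $Q$, the vector $W_{1:j}$ equals $X^*_{1:j}$ plus independent nondegenerate normal noise. Thus $X^i$ has signal rank $k_i$, and $\mathcal M_2(k_1,k_2)$ is not identified.

For the first bound, convolve $e^{-x}1_{[0,1]}(x)$ with itself, normalize, and center. The resulting density is continuous and compactly supported, and its characteristic function has no real zeros. Let $U,U',U''\in\mathbb R^L$ have independent coordinates with this density, and let $X^1,X^2$ be independent noise. The choices $(X^*,\varepsilon)=(U,U'+U'')$ and $(U+U',U'')$ show that $\mathcal M_\gamma(0,0)$ is not identified for any $\gamma$.

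## 4 Nonidentification with exponential tails

Let $L=1$. Write the density of $(X^1,X^2,X^*)$ as

$$\sum_{i,j}q_i(x)\,r_j(y)\,G_i(z)H_j(z),$$

with fixed functions $q_i,r_j$, and let $\rho$ be the error density. Conditional independence is expressed by the rank-one form $GH^T$ of the coefficient matrix. Two structures are observationally equivalent if

$$\rho*(GH^T)=\tilde\rho*(\tilde G\tilde H^T). \tag{2}$$

Suppose (2) would hold if $GH^T$ were replaced by $GH^T+D$ for a small matrix function $D$. This matrix need not have rank one, but it is an average of matrices that do. If $\psi(\theta)=\sqrt2(\cos\theta,\cos2\theta,\dots)^T$ has finitely many entries and $\langle\cdot\rangle$ is the average over $\theta$, then

$$\big\langle (G+\delta^{-1}D\psi)(H+\delta\psi)^T\big\rangle=GH^T+D. \tag{3}$$

We let $\theta$ be a large multiple of $z$, and we alter $\rho$ slightly so that it almost erases the new frequencies. A much smaller discrepancy remains. It is charged to the other structure, which is corrected in the same way at still higher frequencies. Each round also appends one entry to $G$ and to $H$, and these entries make the limiting operators injective. The alterations of $\rho$ are convolutions, and an exponential tail bound survives all of them.

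**Theorem 2.** Let $L=K_1=K_2=1$, let $P^0$ be any structure satisfying Assumption 1, and let $\eta>0$. There are observationally equivalent structures $P,\tilde P\in\mathcal M_1(1,1)$ such that:

1. the densities of $P$ and $P^0$ are within $\eta$ in $L^1$;
2. $\operatorname{Var}\varepsilon<\eta$ under $\tilde P$;
3. in both structures, $p(X^*)$ and all $p(X^i\mid X^*)$ are infinitely differentiable, and all three operators $L_{X^i|X^*}$ are one-to-one on $L^1$;
4. in both structures, the densities of $X^*$ and $\varepsilon$ lie between two positive multiples of $e^{-a|z|}$ for some $a>0$, and their characteristic functions have no real zeros.

**Proof:** Appendices 6.2 and 6.3.

For example, $P^0$ may be the model $X^i=X^*+\varepsilon^i$ with independent standard normal components, in which half the variance of $X^3$ is noise. Data arbitrarily close to this model are reproduced exactly by a structure in which $X^3$ has almost no noise.

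### 4.1 Extension: the thresholds for any number of factors

Take $L$ independent copies of $P$ and of $\tilde P$. All three measurements then have signal rank $L$. For $L\ge2$, both structures satisfy the rank condition of Theorem 2 in Hu (2025), his Assumptions 4 and 5, and the classical-error condition he gives for his Assumption 6. The kernels of $X^1$ and $X^2$ do not decay in the latent variable. Their defining integrals therefore converge absolutely on $L^1$, where the operators are one-to-one, but not on all of $L^2(\mathbb R^L)$.

The example also locates the gap in that theorem's proof. The proof recovers the joint distribution of two replicates of the third measurement as

$$L_{W_1^3,W_1^2}\,(L_{W_1^1,W_1^2})^{-1}\,L_{W_1^1,W_1^3}.$$

This requires the range of the last operator to lie in the domain of the inverse, which injectivity does not ensure. In our two structures the difference of two replicates has different variances, so their joint distribution is not a function of the data. Unbounded inverses also occur in the spectral argument of Hu and Schennach (2008). Theorem 2 shows that a classical error in one measurement does not remove this difficulty.

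Combining the results gives the exact rank condition.

**Theorem 3.** Let $L\ge1$, $0\le k_1,k_2\le L$ and $k_3=L$.

1. For $\gamma>2$, $\mathcal M_\gamma(k_1,k_2)$ is identified if and only if $k_1+k_2+k_3\ge L+1$.
2. For $1<\gamma\le2$, it is identified if and only if $k_1+k_2+k_3\ge2L+1$.
3. For $0<\gamma\le1$, it is not identified for any $k_1,k_2$.

**Proof:** Appendix 6.4.

## 5 Summary

With independent factors and one classical measurement, Kruskal's number $2L+2$ is not the threshold for any tail exponent. It exceeds the threshold by $L+1$ when $\gamma>2$ and by one when $1<\gamma\le2$. Once exponential tails are allowed, no condition on signal ranks guarantees identification, even for smooth densities with nonvanishing characteristic functions. Applications with such tails need a restriction of another kind, such as a conditional mean restriction on a second measurement.

## 6 Appendix

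### 6.1 Proof of Theorem 1

We use two classical results.

- **Hadamard** (Boas, 1954, Chapter 2). If two nonzero entire functions of order at most $r$ have the same zeros with the same multiplicities, their ratio is $e^R$ for a polynomial $R$ of degree at most $r$.
- **Marcinkiewicz** (Lukacs, 1970, Chapter 7). If $R$ is a polynomial and $e^R$ is a characteristic function, then $R$ has degree at most two.

Definition 1 enters through the following consequence.

**(S)** Suppose $X^i$ has signal rank at least $k\ge1$. For each $l$ and each set $T$ of $k-1$ other indices, there is a scalar function $W$ of $X^i$ whose distribution given $X^*$ does not depend on $X_T^*$, and for which $L_{W|X_l^*}$ is injective.

To obtain (S), order the factors with $l$ first and $T$ next, and take $W_1$.

**Step 1: the form of $c$.** Let $\gamma>1$ and $k_1+k_2\ge1$. Write $\Phi_u(t)=E[ue^{it^TX^*}]$, let $\Phi_{u,l}$ be its restriction to the $l$-th axis, and let $\phi_l=\phi_{X_l^*}$. By Assumption 2 and Young's inequality, $\Phi_{u,l}$ and $\phi_l$ are entire of order at most $\gamma/(\gamma-1)$. Equation (1) and analytic continuation give

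$$\tilde\Phi_{u,l}\,\phi_l=\Phi_{u,l}\,\tilde\phi_l\quad\text{on }\mathbb C.$$

Suppose $\phi_l$ vanishes at $\zeta$ to a higher order than $\tilde\phi_l$. Then $\Phi_{u,l}(\zeta)=0$ for all $u$. Taking $u=u(W)$ with $W$ from (S), we find that $L_{W|X_l^*}$ annihilates $p_l(z)e^{i\zeta z}$. This function is in $L^1\cap L^2$, because $p_l$ is bounded and has all exponential moments. That contradicts injectivity.

By symmetry, $\phi_l$ and $\tilde\phi_l$ have the same zeros with the same multiplicities. Hence $\tilde\phi_l=e^{R_l}\phi_l$, with $R_l(0)=0$ and $\deg R_l\le\gamma/(\gamma-1)$. Also $R_l'(0)=0$, since $X_l^*$ has mean $EX_l^3$ in both structures. Equation (1) with $u=1$ gives

$$c(t)=\prod_l e^{R_l(t_l)} \tag{4}$$

on a dense set, and hence everywhere. If $\gamma>2$, each $R_l$ has degree at most one and so vanishes. This proves part 1.

**Step 2: reduction to one factor.** Let $k_1+k_2\ge L+1$ and fix $l$. Since $|c(-t)|=|c(t)|$, the polynomial $\operatorname{Re}R_l$ is even on $\mathbb R$. It is therefore bounded above or bounded below. After exchanging the structures if necessary, we may assume that $e^{R_l}$ is bounded on $\mathbb R$. Let $C$ be the bounded operator on $L^2(\mathbb R)$ that multiplies Fourier transforms by $e^{R_l}$.

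Choose sets $T_1,T_2$ of sizes $k_1-1,k_2-1$ whose union is $\{1,\dots,L\}\setminus\{l\}$. Apply (S) in the first structure to obtain $W^1,W^2$. For bounded $u=u(W^1)$,

$$\Phi_u(t)=\Phi_u(t^\circ)\prod_{j\in T_1}\phi_j(t_j),$$

where $t^\circ$ is $t$ with its $T_1$ coordinates set to zero. By (1) and (4), the same identity holds with tildes. Uniqueness of Fourier transforms shows that $\tilde E[u\mid X^*]$ does not depend on $X^*_{T_1}$ either. The same reasoning applies to bounded $v=v(W^2)$ and $T_2$.

In each structure, the conditional means of $u$ and $v$ given $X^*$ thus share only the factor $X_l^*$. Put

$$p=p_l,\qquad g(z)=E[u\mid X_l^*=z],\qquad h(z)=E[v\mid X_l^*=z].$$

Assumptions 1.1 and 1.2 give $E[uv\mid X_l^*]=gh$ and $\tilde E[uv\mid X_l^*]=\tilde g\tilde h$. By (1), $C$ maps $p,pg,ph,pgh$ to $\tilde p,\tilde p\tilde g,\tilde p\tilde h,\tilde p\tilde g\tilde h$. Therefore

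$$C(pg)\,C(ph)=C(p)\,C(pgh). \tag{5}$$

**Step 3: removing the polynomial.** The functions $pg$ are dense in $L^2(\{p>0\})$. Indeed, if $f$ is orthogonal to all of them, then $L_{W^1|X_l^*}$ annihilates $pf\in L^1\cap L^2$. The functions $ph$ are dense for the same reason.

For fixed bounded $h$, both sides of (5) are continuous maps of $pg\in L^2$ into $L^1$. So (5) extends to all bounded measurable $g$. Repeating the argument extends it to all bounded measurable $h$. For every Borel set $A$ we obtain

$$C(p1_A)\,C(p1_{A^c})=0,\qquad C(p1_A)+C(p1_{A^c})=\tilde p. \tag{6}$$

In particular, $0\le C(p1_A)\le\tilde p$. It follows that $e^{R_l(t)}E[e^{itX_l^*}\mid X_l^*\in A]$ is a characteristic function whenever $A$ has positive probability. Let $A$ shrink to a point of the support. By Lévy's continuity theorem, $e^{R_l}$ is a characteristic function, so Marcinkiewicz's theorem gives $R_l(t)=-\sigma^2t^2/2$.

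If $\sigma>0$, then $C$ is convolution with a normal density. Both $C(p1_A)$ and $C(p1_{A^c})$ are then positive everywhere when $0<P(X_l^*\in A)<1$, contrary to (6). Hence $R_l=0$ for each $l$, and $c\equiv1$. QED.

### 6.2 A filtering lemma

Fix $a\in(0,1]$ and put $w(z)=e^{-a|\operatorname{Re}z|}$. For $\lambda\ge1$ and $f$ holomorphic on the strip $|\operatorname{Im}z|<1/\lambda$, define

$$|f|_\lambda=\sup|f|,\qquad \|f\|_\lambda=\sup|f|/w,$$

with suprema over that strip. For vectors and matrices, take the maximum over entries. Both norms are nonincreasing in $\lambda$, and $\|fg\|_\lambda\le\|f\|_\lambda|g|_\lambda$.

Let $\mathcal K$ consist of the real signed measures with $\|\mu\|=\int e^{a|y|}\,d|\mu|(y)<\infty$. It is a commutative Banach algebra under convolution. Its unit $I$ is the point mass at zero, and $\|\mu*f\|_\lambda\le\|\mu\|\,\|f\|_\lambda$. Fourier transforms are $\hat\mu(t)=\int e^{ity}\,d\mu(y)$.

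**Lemma 1.** For each $\lambda\ge40$ there is an even, invertible $S\in\mathcal K$ with the following properties.

1. $\|S^{\pm1}\|\le e^{5\lambda}$, and $\exp(-9(t^2+2)/\lambda^5)\le\hat S(t)\le1$ for real $t$.
2. If $F(z,\theta)=\sum_{|k|\le\lambda}F_k(z)e^{ik\theta}$ satisfies $\|F(\cdot,\theta)\|_\lambda\le A$ for all real $\theta$, then
$$\big\|S*[F(z,\lambda^3z)]-F_0\big\|_{\lambda^4}\le13\lambda e^{-\lambda}A.$$

**Proof.** Put $N=\lambda^3$. Let $V$ be the de la Vallée Poussin kernel whose transform is $1$ for $|t|\le N/3$, is $0$ for $|t|\ge2N/3$, and is linear in between. It is twice one Fejér kernel minus another, so $\int|V|\le3$. Define

$$K(dy)=V(y)e^{-y^2}dy,\qquad S=\exp\big(\lambda(K-I)\big)\in\mathcal K.$$

Then $\|K\|\le3e^{1/4}<4$, which gives the bound on $S^{\pm1}$. Moreover $\hat K(t)=E\hat V(t+Z)$ with $Z$ centered normal of variance $2$. Chebyshev's inequality gives $0\le1-\hat K(t)\le9(t^2+2)/N^2$. This proves part 1.

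For part 2, let $\|f\|_\lambda\le1$, fix $z$ with $|\operatorname{Im}z|<\lambda^{-4}$, and put $u(y)=e^{-y^2}f(z-y)$. Shifting the contour to $\operatorname{Im}y=\pm1/(2\lambda)$ gives

$$|\hat u(t)|\le e^{-|t|/(2\lambda)}\,w(z)\,e^{1/4}\int e^{-y^2+|y|}dy\le2\pi w(z)\,e^{-|t|/(2\lambda)}.$$

Consequently,

$$\frac1{2\pi}\int_{|t|\ge N/3}|\hat u(t)|\,dt\le4\lambda e^{-\lambda^2/6}w(z)\le4e^{-6\lambda}w(z).$$

Write $f_k(z)=f(z)e^{ikNz}$. Fourier inversion gives

$$f(z)=\frac1{2\pi}\int\hat u(t)\,dt,\qquad (K*f_k)(z)=\frac{e^{ikNz}}{2\pi}\int\hat V(t+kN)\,\hat u(t)\,dt.$$

On $|t|\le N/3$, the factor $\hat V(t+kN)$ equals $1$ if $k=0$ and equals $0$ otherwise. Also $|e^{ikNz}|\le e$ for $|k|\le\lambda$. Hence

$$\|(K-I)*f\|_{\lambda^4}\le4e^{-6\lambda},\qquad \|K*f_k\|_{\lambda^4}\le4e^{1-6\lambda}\quad(1\le|k|\le\lambda).$$

Expanding $S=\exp(\lambda(K-I))$ and $S=e^{-\lambda}\exp(\lambda K)$ in power series yields

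$$\|S*f-f\|_{\lambda^4}\le\tfrac15e^{5\lambda}\cdot4e^{-6\lambda}\le e^{-\lambda},$$

$$\|S*f_k\|_{\lambda^4}\le e^{-\lambda}\big(e+\tfrac14e^{4\lambda}\cdot4e^{1-6\lambda}\big)\le6e^{-\lambda}.$$

Each Fourier coefficient satisfies $\|F_k\|_\lambda\le A$. Summing over $k$ proves part 2. QED.

### 6.3 Proof of Theorem 2

The construction has one large parameter $\lambda_0$, which is chosen after all the objects in Step 1. We write $f\gtrsim g$ if $f\ge c_0g$ on $\mathbb R$ for some $c_0>0$ independent of $\lambda_0$. All functions constructed are real on $\mathbb R$.

Put $v(z)=1/\cosh(az)$. Then $v\ge w$ on $\mathbb R$, the strip norm $\|v\|_1$ is at most $4$, and $\hat v>0$.

**Step 1: starting values.**

*The errors.* Let $\rho^*$ be the error density of $P^0$. Choose a centered normal density $n_\sigma$, with variance below $\eta/2$, such that $\rho^**n_\sigma$ is close to $\rho^*$ in $L^1$.

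Approximate $\rho^*$ in the Wasserstein-1 distance by a probability measure $\nu$ with finitely many weights $\nu_j$ on a lattice. Replace $\nu_j$ by normalized weights proportional to $\nu_js^j$, with $s$ near one, so that $\sum\nu_j\zeta^j$ has no zero on $|\zeta|=1$. Then translate $\nu$ to have mean zero. These approximations can be made so accurate that $\nu*n_\sigma$ is as close to $\rho^**n_\sigma$ in $L^1$ as desired.

The Laurent coefficients of $1/\sum\nu_j\zeta^j$ on the unit circle decay geometrically. Thus $\nu$ is invertible in $\mathcal K$ for a small $a$, which we now fix. For a small $\beta>0$, put

$$\rho_{-1}=n_\sigma+\beta v,\qquad \rho_0=\nu*\rho_{-1}.$$

Both functions have finite norm $\|\cdot\|_1$, zero first moment and nonvanishing Fourier transform, and both are $\gtrsim w$. The normalized $\rho_{-1}$ has variance below $\eta$, and $\rho_0$ is close to $\rho^*$ in $L^1$.

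*The first structure.* We approximate the density of $(X^1,X^2,X^*)$ under $P^0$, in $L^1$, by

$$\Big(\sum_{i\le m}q_i(x)G_i^0(z)\Big)\Big(\sum_{j\le m}r_j(y)H_j^0(z)\Big). \tag{7}$$

The $q_i$ are smooth densities with disjoint compact supports, as are the $r_j$. The coefficients satisfy

$$G_i^0\gtrsim w,\qquad H_j^0\gtrsim1,\qquad \|G^0\|_1<\infty,\qquad |H^0|_1<\infty.$$

To obtain the second factor, approximate $p(y\mid z)$ in $L^1(dy\,p(z)dz)$ by a nonnegative step function on a finite grid. Replace the indicators in $y$ by smooth bumps. Smooth the coefficients in $z$ with a normal kernel and add a small positive constant. The integral of this factor over $y$ is bounded in $z$.

For the first factor, then approximate $p(x,z)$ in $L^1(dx\,dz)$ in the same way, adding a small multiple of $v$ instead of a constant. Extra bumps with tiny coefficients make the numbers of terms equal. We choose the accuracy so that (7) times $\rho_0$, once normalized, is within $\eta/2$ of the density of $(X^1,X^2,X^*,\varepsilon)$ under $P^0$.

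*The second structure.* Put $F^0=G^0(H^0)^T$. On $\mathbb R$, the entries of $\nu*F^0$ lie between two positive multiples of $w$.

Take $m$ continuous nonnegative $2\pi$-periodic functions with disjoint supports and mean square one. Approximate them uniformly by strictly positive trigonometric polynomials $\chi=(\chi_1,\dots,\chi_m)^T$. We can make $\Gamma=\langle\chi\chi^T\rangle$ so close to the identity that every entry of $(\nu*F^0)\Gamma^{-1}$ is $\gtrsim w$. Define

$$\mathcal G^0(z,\theta)=(\nu*F^0)(z)\,\Gamma^{-1}\chi(\theta),\qquad \mathcal H^0(z,\theta)=\chi(\theta).$$

Their entries are $\gtrsim w$ and $\gtrsim1$, respectively, uniformly in real $\theta$. Moreover $\langle\mathcal G^0(\mathcal H^0)^T\rangle=\nu*F^0$.

**Step 2: the recursion.** Even indices will belong to $P$ and odd indices to $\tilde P$. Let $\lambda_{n+1}=\lambda_n^4$, and let $S_n$ be given by Lemma 1 for $\lambda_n$. For $n\ge0$, set

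$$C_0=\nu,\qquad C_{n+1}=C_n^{-1}*S_n,\qquad \rho_{n+1}=S_n*\rho_{n-1}.$$

Induction gives $\rho_n=C_n*\rho_{n-1}$. For large $\lambda_0$,

$$\|C_n^{\pm1}\|\le\max(\|\nu\|,\|\nu^{-1}\|)\exp\Big(5\sum_{j<n}\lambda_j\Big)\le\exp(6\lambda_n^{1/4}). \tag{8}$$

Choose $(t_n,b_n)$, with $|t_n|\le n$, so that the even and the odd subsequences are both dense in $\mathbb R^2$. For $n\ge1$, put

$$\xi_n(z)=\cos(t_nz+b_n),\qquad \tau_n=e^{-7\lambda_{n-1}},\qquad \delta_n=e^{-\lambda_{n-1}/4},\qquad d_n=4(m+n)\delta_n.$$

We define vectors $G^n,H^n$ with $m+n$ entries and write $F^n=G^n(H^n)^T$. Smaller arrays are padded with zeros when needed. For $n\ge0$, set

$$G^{n+1}(z)=\begin{pmatrix}\mathcal G^n(z,\lambda_n^3z)\\ \tau_{n+1}v(z)\xi_{n+1}(z)\end{pmatrix},\qquad H^{n+1}(z)=\begin{pmatrix}\mathcal H^n(z,\lambda_n^3z)\\ \tau_{n+1}\xi_{n+1}(z)\end{pmatrix}.$$

For $n\ge1$, with $\psi_n(\theta)=\sqrt2(\cos j\theta)_{1\le j\le m+n}$, set

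$$D^n=C_n*F^n-F^{n-1},\qquad \mathcal G^n=G^{n-1}+\delta_n^{-1}D^n\psi_n,\qquad \mathcal H^n=H^{n-1}+\delta_n\psi_n.$$

By (3) for $n\ge1$, and by Step 1 for $n=0$,

$$\langle\mathcal G^n(\mathcal H^n)^T\rangle=C_n*F^n. \tag{9}$$

Take $\lambda_0$ so large that $\sum d_n\le1$ and that $\mathcal G^n(\mathcal H^n)^T$, as well as each of its two factors, has degree at most $\lambda_n$ in $\theta$ for every $n$.

We measure $G^n$ and $\mathcal G^n$ in $\|\cdot\|_{\lambda_n}$, and $H^n$ and $\mathcal H^n$ in $|\cdot|_{\lambda_n}$, uniformly in real $\theta$. Let $B-1$ bound the norms of $G^0,H^0,\mathcal G^0,\mathcal H^0,G^1,H^1$. The constant $B$ can be chosen independently of $\lambda_0$, because

$$|e^{ik\lambda_n^3z}|\le e\quad\text{when }|k|\le\lambda_n\text{ and }|\operatorname{Im}z|<1/\lambda_{n+1}. \tag{10}$$

We claim that, for large $\lambda_0$, all of $G^n,H^n,\mathcal G^n,\mathcal H^n$ have norm at most $B$, and that for $n\ge1$,

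$$\|D^n\|_{\lambda_n}\le\delta_n^2, \tag{11}$$

$$\|G^{n+1}-G^{n-1}\|_{\lambda_{n+1}}\le d_n,\qquad |H^{n+1}-H^{n-1}|_{\lambda_{n+1}}\le d_n. \tag{12}$$

Suppose (11) holds at the indices $1,\dots,n$; for $n=0$ nothing is assumed. At each such index $j$, the corrections in $\mathcal G^j$ and $\mathcal H^j$ have norm at most $\sqrt2(m+j)\delta_j$. By (10), they have norm at most $\sqrt2\,e\,(m+j)\delta_j\le d_j$ after the substitution $\theta=\lambda_j^3z$. The appended entries have norm at most $4e\tau_{j+1}\le d_j$. This gives (12) up to index $n$. Since $\sum d_j\le1$, it also gives the bound $B$ for $\mathcal G^n,\mathcal H^n,G^{n+1},H^{n+1}$.

The upper left $(m+n)\times(m+n)$ block of $D^{n+1}$ is that of

$$C_n^{-1}*\big(S_n*F^{n+1}-C_n*F^n\big).$$

By (8), (9) and Lemma 1, its norm is at most $13B^2\lambda_n\exp(6\lambda_n^{1/4}-\lambda_n)$. The last row and column of $D^{n+1}$ have norm at most

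$$\|C_{n+1}\|\cdot4eB\tau_{n+1}\le4eB\,e^{-\lambda_n}.$$

For large $\lambda_0$, both bounds are below $e^{-\lambda_n/2}=\delta_{n+1}^2$ for every $n$. This proves (11) at index $n+1$ and completes the induction.

Lemma 1, applied to a function that does not depend on $\theta$, also gives

$$\|\rho_{n+1}-\rho_{n-1}\|_{\lambda_{n+1}}\le13\lambda_ne^{-\lambda_n}\|\rho_{n-1}\|_{\lambda_n}. \tag{13}$$

In particular, the norms $\|\rho_n\|_{\lambda_n}$ stay bounded.

**Step 3: the limits.** By Cauchy's estimates, the $k$-th derivatives of the differences in (12) are at most $k!\,\lambda_{n+1}^kd_n$ on $\mathbb R$. Since $\lambda_{n+1}=\lambda_{n-1}^{16}$, these bounds are summable for every $k$. The same reasoning applies to (13).

Hence $(G^n,H^n,\rho_n)$ converges along even $n$ to smooth limits $(G,H,\rho)$, and along odd $n$ to smooth limits $(\tilde G,\tilde H,\tilde\rho)$. The limiting vectors have infinitely many entries, and their derivatives of each order are bounded uniformly over the entries. On $\mathbb R$, the functions $G^n/w$, $H^n$ and $\rho_n/w$ converge uniformly along both subsequences.

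Since

$$\rho_n*F^n-\rho_{n-1}*F^{n-1}=\rho_{n-1}*D^n\to0,$$

the limits satisfy (2) entry by entry.

As $\lambda_0\to\infty$, the distances from the two limits to $(G^0,H^0,\rho_0)$ and $(G^1,H^1,\rho_{-1})$ tend to zero in these uniform norms, and so does $\tau_1$. For large $\lambda_0$ we therefore have, with and without tildes,

$$\rho\gtrsim w,\qquad G_i\gtrsim w,\ \ H_i\gtrsim1\quad(i\le m),\qquad |G_i|\le\tfrac12G_1,\ \ |H_i|\le\tfrac12H_1\quad(i>m). \tag{14}$$

The $S_n$ are even, so $\rho$ and $\tilde\rho$ have zero first moment. Their Fourier transforms are

$$\hat\rho_0\prod_{n\text{ odd}}\hat S_n\qquad\text{and}\qquad\hat\rho_{-1}\prod_{n\text{ even}}\hat S_n.$$

Neither vanishes on $\mathbb R$, by part 1 of Lemma 1.

Entry $m+n$ is created at stage $n$. Its later changes in the same structure total at most $\sum_{j>n}d_j=o(\tau_n)$. Thus, uniformly on $\mathbb R$,

$$\frac{G_{m+n}}{\tau_nv}-\xi_n\to0,\qquad \frac{H_{m+n}}{\tau_n}-\xi_n\to0 \tag{15}$$

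along even $n$. The same holds with tildes along odd $n$.

**Step 4: the two structures.** For $i>m$, choose nonzero smooth functions $q_i$ with disjoint supports, $\int q_i=0$ and $|q_i|\le q_1$. Scale them so that their derivatives up to order $i$ are at most $2^{-i}$ in absolute value. Choose $r_j$ for $j>m$ in the same way. Put

$$\mathbf G(x,z)=\sum_iq_i(x)G_i(z),\qquad \mathbf H(y,z)=\sum_jr_j(y)H_j(z).$$

These functions are smooth, and they are nonnegative by (14).

Let $P$ give $(X^1,X^2,X^*,\varepsilon)$ the density proportional to $\mathbf G(x,z)\mathbf H(y,z)\rho(\varepsilon)$, and set $X^3=X^*+\varepsilon$. Define $\tilde P$ from $(\tilde G,\tilde H,\tilde\rho)$ with the same $q_i,r_j$. By (2), the two unnormalized densities of $(X^1,X^2,X^3)$ coincide. So do their integrals, and the structures are observationally equivalent.

Write $\bar G=\sum_{i\le m}G_i$ and $\bar H=\sum_{j\le m}H_j$. Under $P$,

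$$p(z)\propto\bar G(z)\bar H(z),\qquad p(x\mid z)=\mathbf G/\bar G,\qquad p(y\mid z)=\mathbf H/\bar H,$$

and likewise under $\tilde P$. Assumption 1, smoothness and the two-sided exponential bounds now follow from Steps 2 and 3. For large $\lambda_0$, statements 1 and 2 of the theorem follow from Step 1 and the convergence in Step 3, because $\sum|q_i|$ and $\sum|r_j|$ are integrable.

To prove injectivity, suppose $f\in L^1$ and $L_{X^1|X^*}f=0$. Then $\sum_i\alpha_iq_i=0$, where the numbers $\alpha_i=\int G_if/\bar G$ are bounded. Integrating over the support of $q_i$ gives $\alpha_i=0$ for $i\le m$. Disjointness of supports then gives $\alpha_i=0$ for $i>m$.

By (15), $\int\xi_n\,vf/\bar G\to0$ along even $n$. The pairs $(t_n,b_n)$ are dense, so dominated convergence yields

$$\int\cos(tz+b)\,\frac{v(z)f(z)}{\bar G(z)}\,dz=0\quad\text{for all }t,b.$$

Hence $f=0$. The same argument applies to $X^2$ and to $\tilde P$. The operator of $X^3$ is one-to-one because the error has a nonvanishing characteristic function. All signal ranks therefore equal one.

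**Step 5: removing the real zeros of $\phi_{X^*}$.** Let $u$ range over the Fréchet space of bounded real smooth functions with bounded derivatives of every order. Put $\Phi_u(t)=E[u(X^1)e^{itX^*}]$ under $P$.

For $t\ne0$, the map $u\mapsto\Phi_u(t)$ is onto $\mathbb C$. Otherwise $L_{X^1|X^*}$ would annihilate $p(z)\cos(tz+b)$ for some $b$. Thus countably many compact intervals $J$ cover $\mathbb R\setminus\{0\}$, each with a pair $u',u''$ for which $\Phi_{u'}(t)$ and $\Phi_{u''}(t)$ are linearly independent over $\mathbb R$ throughout $J$.

For fixed $u$, the pairs $(s',s'')$ such that $\Phi_{u+s'u'+s''u''}$ has a zero in $J$ form a smooth image of $J$. This is a null set in $\mathbb R^2$. The functions $u$ for which $\Phi_u$ has no zero in $J$ therefore form an open dense set. By Baire's theorem, there is a positive $u$, as close to $1$ as we wish, such that $\Phi_u$ has no real zero.

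Multiply $\mathbf G$ and $\tilde{\mathbf G}$ by $u(x)$ and renormalize. Both observed densities are multiplied by the same function, and the error densities do not change. The density $p(z)$ and the kernel $p(x\mid z)$ are multiplied by smooth functions of $x$ alone or of $z$ alone, all close to one. Every conclusion of Step 4 persists.

Now $\phi_{X^*}$ is proportional to $\Phi_u$ and has no real zero. Neither has $\tilde\phi_{X^*}$, since $\phi_{X^*}\phi_\varepsilon=\tilde\phi_{X^*}\tilde\phi_\varepsilon$. QED.

### 6.4 Proof of Theorem 3

Theorem 1 gives sufficiency in parts 1 and 2. Section 3.1 gives necessity, because $\mathcal M_2(k_1,k_2)\subset\mathcal M_\gamma(k_1,k_2)$ for $\gamma\le2$.

For part 3, apply Theorem 2 to the standard normal model. For small $\eta$, the error variance exceeds $1/2$ under $P$ and is below $1/2$ under $\tilde P$. Stack $L$ independent copies of each structure. The two results are distinct and observationally equivalent, and they satisfy Assumptions 1 and 2 with $\gamma=1$.

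For any ordering of the factors, let $Q$ order the coordinates of $X^i$ in the same way. The first condition of Definition 1 is immediate. The operator in the second condition is a tensor product of operators that are one-to-one on $L^1(\mathbb R)$. Applying Fubini's theorem one coordinate at a time shows that it is one-to-one on $L^1(\mathbb R^j)$.

Both structures thus belong to $\mathcal M_1(L,L)$, which is contained in $\mathcal M_\gamma(k_1,k_2)$ for every $\gamma\le1$ and all $k_1,k_2$. QED.
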